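# Exact efficiency bounds for averages of a Hölder regression function under smooth conditional restrictions on the error

Claude

*Autonomous unpublished manuscript*

A regression function on $[0,1]^d$ is identified by restrictions on the conditional law of an additive error: either finitely many smooth estimating equations, or symmetry. The law is otherwise unknown and may vary with the covariate. For a $\beta$-Hölder function and a $\gamma$-Hölder law, with any $\beta,\gamma>0$, the local asymptotic minimax variance for weighted averages of the function is found exactly. This requires regularity conditions on the design, the weights and the error density, together with identifiability and a generic rank condition. Two consequences follow for global averages. With $k_0$ equations in general position, the root-$n$ normalised risk stays bounded, uniformly in the Hölder radius, if and only if $\beta+\gamma>d/2$ and $\beta>d/(2k_0+2)$. With symmetric non-normal errors, ignorance of the error law costs nothing if and only if $\beta+\gamma>d/2$. Otherwise the plain weighted mean is minimax, provided the error variance is finite and continuous in the covariate.

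*Keywords:* adaptiveness; conditional estimating equations; efficiency bound; local polynomial; overidentification.

## 1. Introduction

Conditional estimating equations allow a regression function to be fitted without a model for the error distribution. Zhang and Liu (2003) combined them with local polynomial fitting and compared the resulting estimators by their variances at a common bias. Their Section 2.2 leaves open what the efficiency bound should be in this nonparametric setting. It also suggests that, for symmetric errors, a growing sequence of equations makes knowledge of the error density unnecessary. We study both questions for every dimension and every degree of smoothness.

Consider the model
$$Y_i=\theta(x_i)+\varepsilon_i,\qquad \varepsilon_i\sim F_{x_i}\ \text{independent},\qquad i=1,\dots,n,$$
with design points $x_i\in[0,1]^d$. Write $Fg=\int g\,dF$. We treat two kinds of restriction.

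**Model M.** A finite-dimensional linear space $\mathcal G$ of $C^\infty$ functions is given. Its elements and all their derivatives are $O(Z)$, where $Z(y)=(1+|y|)^{b}$ for some $b\ge0$. Each $F_x$ satisfies $F_xZ^4<\infty$ and $F_xg=0$ for all $g\in\mathcal G$.

**Model S.** Each $F_x$ is symmetric about zero. Here $Z=1$, and $\mathcal G$ denotes the span of the function $y$ and the odd functions in $C_c^\infty$.

The function $\theta$ is $\beta$-Hölder and the map $x\mapsto F_x$ is $\gamma$-Hölder. The target is
$$\tau=\sum_i w_i\theta(x_i),\qquad N:=\sum_iw_i^2\asymp n^{2s/d},$$
where the weights are known and bounded and $0<s\le d/2$. A global average has $s=d/2$. For local polynomial weights with bandwidth $h$ we have $N\asymp nh^d$, and $\tau$ is a multiple of the mean of the least squares fit. Estimating $\tau$ then means reducing the variance of that fit while keeping its bias.

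Put
$$m=\max\{1,\lfloor s/\beta\rfloor\},\qquad \ell=\max\{0,\lfloor(s-\gamma)/\beta\rfloor\},$$
$$\mathcal G_\ell=\{\psi\in\mathcal G:\ \psi^{(j)}\in\operatorname{span}(1,\mathcal G)\text{ for }1\le j\le\ell\},$$
and, with $\inf\emptyset=\infty$,
$$V(F)=\inf\{F\psi^2:\ \psi\in\mathcal G_\ell,\ F\psi'=1,\ F\psi^{(j)}=0\text{ for }2\le j\le m\}.\tag{1.1}$$

Under the conditions of Section 4, we prove that the local asymptotic minimax risk is $\sum_iw_i^2V(F_{x_i})$. These conditions ask for a well spread design, weights that are not too concentrated, and a positive smooth error density. Attainment also needs $V$ to be finite and continuous and, in Model M, identifiability and a generic rank condition.

For $m=1$ and $\ell=0$, formula (1.1) is the variance factor of Zhang and Liu. Beyond that range it has two new consequences, under the same conditions. First, overidentification can replace smoothness: $k_0$ equations in general position give a finite bound exactly when $\beta+\gamma>s$ and $\beta>s/(k_0+1)$. Second, for symmetric non-normal errors, adaptation to the unknown law is possible exactly when $\beta+\gamma>s$.

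The formula can be understood as follows. Between neighbouring design points, $\theta$ can oscillate by $n^{-\beta/d}$ and $F_x$ by $n^{-\gamma/d}$. The $j$th moment of the first oscillation is comparable to or larger than the standard error when $j\beta\le s$, and this forces $F\psi^{(j)}=0$. The $j$th power of that oscillation can also be correlated with the second oscillation. When $j\beta+\gamma\le s$, this forces $F\psi^{(j)}$ to be the same for every law in the model.

The case $m=1$, $\ell=0$ corresponds to the information bounds of Chamberlain (1987) and Ai and Chen (2012). Adaptation under symmetry goes back to Stone (1975), and Newey (1988) obtained it from growing sets of moment restrictions. Linton and Xiao (2007) and Young, Shah and Samworth (2026) constructed distribution-adaptive local polynomial estimators for pointwise estimation. Ritov and Bickel (1990) showed that information bounds can be unattainable. Robins et al. (2009, 2017) found minimax rates for particular functionals, where the thresholds $d/4$ and $\beta+\gamma=d/2$ already occur.

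Conditions on higher derivatives appear in Bhattacharyya (1946), Waterman and Lindsay (1996), Mackey, Syrgkanis and Zadik (2018), and Jin, Mackey and Syrgkanis (2025). Related corrections for measurement error are due to Chesher (1991) and Evdokimov and Zeleneev (2023). Bonhomme, Jochmans and Weidner (2024) construct orthogonal equations of any order from a known likelihood. They point out that without a likelihood the coefficients become further nuisance functions, which is the main difficulty in our upper bound. Our lower bound borrows random bumps with prescribed moments from Wang et al. (2008). We know of no published version of (1.1) as an exact minimax bound.

Section 2 gives the estimator and the theorems, Section 3 gives examples, and Section 4 lists the conditions. All proofs are in the Appendix.

## 2. Asymptotic theory

Let $\|g\|_\alpha$ be the usual Hölder norm on $[0,1]^d$, based on derivatives up to order $\lceil\alpha\rceil-1$. Set
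$$\|F\|_\gamma=\sup_{|g|\le Z^2}\|x\mapsto F_xg\|_\gamma .$$
Given a centre $(\theta^0,F^0)$, let $U(\rho,L)$ consist of the pairs $(\theta,F)$ in the model for which
$$\|\theta\|_\beta\le L,\quad\|F\|_\gamma\le L,\quad|\theta-\theta^0|\le\rho,\quad|dF_x/dF^0_x-1|\le\rho\ \text{ for all }x.$$
The local minimax risk is
$$\mathcal R_n(\rho,L)=\inf_T\sup_{U(\rho,L)}\mathrm E(T-\tau)^2 .$$

### 2.1. The estimator, its bias and its variance

We replace the $Y_i$ by pseudo-responses $Y_i^*$, which do not depend on the weights, and put $\hat\tau=\sum_iw_iY_i^*$. In Model S with $\ell\ge1$ we take $Y_i^*=Y_i$. The following construction covers the other cases. It uses a known compact interval $\Theta_0$ containing the range of $\theta$, and an integer $k\ge1$.

*Estimating functions.* In Model M, let the vectors $G$ and $\Gamma$ be bases of $\mathcal G_\ell$ and $\mathcal G$. In Model S, let $\Gamma=\tanh$, and let $G$ consist of the first $k$ terms of a fixed sequence of odd $C_c^\infty$ functions. The span of this sequence is required to be dense among the odd functions of $L^2(f)$, for every symmetric density $f$.

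Write $M_j(F)=FG^{(j)}$. In Model S, let $J$ be the set of odd $j\le m$. In Model M, let $r_j$ be the largest rank of $(M_2(F),\dots,M_j(F))$ over all laws in the model, with $r_1=0$, and put
$$J=\{1\}\cup\{2\le j\le m:\ r_j>r_{j-1}\}.$$
Call $F$ *regular* if it attains all of $r_2,\dots,r_m$.

Let $M$ be the matrix with columns $M_j$, $j\in J$, and let $\Sigma=F(GG^{\mathrm T})+I/k$. Denote the columns of $\Sigma^{-1}M(M^{\mathrm T}\Sigma^{-1}M)^{-1}$ by $\nu_j(F)$, $j\in J$. Then $\nu_j^{\mathrm T}M_r=1\{j=r\}$ for $j,r\in J$, and $\nu_1$ attains
$$V_k(F)=\min\{F(c^{\mathrm T}G)^2+|c|^2/k:\ c^{\mathrm T}M_j=1\{j=1\},\ j\in J\}.\tag{2.1}$$

*Cells and batches.* Let $R=\lceil n^{\epsilon}\rceil$ and $\Delta=R^{-1/5}$. Divide $[0,1]^d$ into cubic cells of side $h_0=1/\lceil(n/R^{6/5})^{1/d}\rceil$, and put
$$\delta=h_0^\beta,\qquad\eta=h_0^\gamma,\qquad\omega=\delta^{m+1}+\delta^{\ell+1}\eta,\qquad q=\lceil\max(\beta,\gamma)\rceil .$$
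We have $(m+1)\beta>s$ and $(\ell+1)\beta+\gamma>s$. Hence we can fix $\epsilon>0$, and then an integer $K\ge m$, such that for large $n$
$$\omega=o(n^{-s/d}),\qquad h_0^{\min(\beta,\gamma,1)}\le\Delta,\qquad\Delta^K\le\omega.\tag{2.2}$$

A *batch of degree $q'$* is a set $B$ of $O(R)$ indices in a cell, together with polynomials $L_i$, $i\in B$. These have degree at most $q'$ and are $O(1/R)$ on the cell. The operator $\Pi z=\sum_{i\in B}z_iL_i$ is required to reproduce every polynomial of degree at most $q'$ from its values at the points $x_i$, $i\in B$.

In each cell we reserve two disjoint *stocks*. Each stock holds $R$ pilot observations and a bounded number of batches, all disjoint. An index is served by the first stock unless it belongs to that stock, in which case it is served by the second. Below, *fresh* means computed from batches of the stock that have not been used before.

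*Step 0: pilot.* For a function $g$, let $\tilde g(t)$ be the pilot average of $g(Y_i-t)$, with each coordinate clipped at $\pm R^{1/4}$. Let $\tilde\theta$ minimise $|\tilde\Gamma(t)|$ over a grid of mesh at most $R^{-1/4}$, with $O(R^{1/4})$ points, in $\Theta_0$. Compute $\tilde\nu_j$ from the clipped averages of $G^{(j)}$ and $GG^{\mathrm T}$ at $\tilde\theta$. If some $\tilde\nu_j$ is undefined or has norm above $R$, set them all to zero.

For $p=(p_1,\dots,p_K)$, let $b_a(p)$ be the average of $\prod_{l\in A}p_l$ over the $a$-element subsets $A$ of $\{1,\dots,K\}$, with $b_0=1$. This is the polar form of the $a$th power (Ramshaw 1989). For polynomials $p_1,\dots,p_K$, define
$$\hat G^{(r)}_i(p)=\sum_{a=0}^K\frac{(-1)^a}{a!}\,b_a(p(x_i))\,G^{(r+a)}(Y_i-\tilde\theta).$$

*Step 1: centring.* The zero polynomial has level $0$. From $K$ fresh polynomials $p$ of one level and a fresh batch of degree $q$, form a polynomial of the next level,
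$$b_1(p)+\Pi\big[\tilde\nu_1^{\mathrm T}\hat G_i^{(0)}(p)\big].$$
A polynomial of level $K$ is called a *centring polynomial*.

*Step 2: coefficients.* Start from the constant polynomial $c=\tilde\nu_1$. For $j=m,m-1,\dots,1$ in turn, perform $K$ times the update
$$c\ \leftarrow\ c-\sum_{r\in J,\ r\le j}\tilde\nu_r\,\Pi\big[c(x_i)^{\mathrm T}\hat G_i^{(r)}(p)-1\{r=1\}\big].\tag{2.3}$$
Each update uses $K$ fresh centring polynomials $p$. The $t$th update overall uses a fresh batch of degree $tq$.

*Step 3.* Take $K$ fresh centring polynomials $p$. For every index $i$ served by the stock, set
$$Y_i^*=\tilde\theta+b_1(p(x_i))+c(x_i)^{\mathrm T}\hat G_i^{(0)}(p).$$

Let $\mathcal P_k$ be the set of $(\theta,F)$ in the model with the following properties. The range of $\theta$ lies in $\Theta_0$. The quantities $\|\theta\|_\beta$, $\|F\|_\gamma$ and $\sup_xF_xZ^4$ are at most $k$. For every $x$,
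$$M(F_x)^{\mathrm T}M(F_x)\ge k^{-2}I,\qquad|F_x\Gamma(\cdot+u)|\ge|u|/k\quad\text{for }|u|\le|\Theta_0|.$$
These classes increase with $k$.

**Theorem 1.** *Assume Condition A1.*

*(i) In Model M, and in Model S with $\ell=0$, there is a sequence $k_n\to\infty$ such that the construction with $k=k_n$ has the following property. Put $\psi_{ni}=\nu_1(F_{x_i})^{\mathrm T}G$. Uniformly over each fixed class $\mathcal P_k$ and over all real vectors $w$,*
$$\Big[\mathrm E\Big(\sum_iw_i\{Y_i^*-\theta(x_i)-\psi_{ni}(\varepsilon_i)\}\Big)^2\Big]^{1/2}\le o(1)\,\big(\|w\|_2+n^{-s/d}\|w\|_1\big).\tag{2.4}$$

*(ii) In either model, under Conditions A2, A5 and A6,*
$$\limsup_{\rho\to0}\ \sup_L\ \limsup_{n\to\infty}\ \sup_{U(\rho,L)}\frac{\mathrm E(\hat\tau-\tau)^2}{\sum_iw_i^2V(F^0_{x_i})}\le1 .$$

**Remark 1.** The estimator uses $\beta,\gamma,s$ and $\Theta_0$, but not the centre, $\rho$ or $L$. It is built from the estimating equations, but it is not the empirical likelihood maximiser of Zhang and Liu. The sequence $k_n$ comes from a diagonal argument and the number of batches is large. The construction is meant to prove attainability.

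**Remark 2.** Regularity is generic. The model is convex, and a minor of $(M_2,\dots,M_j)$ is a polynomial along any segment of laws. Hence regular laws exist. Moreover, all but finitely many points of a segment ending in a regular law are regular.

### 2.2. Efficiency and adaptiveness

**Theorem 2.** *Assume Conditions A2–A5, in either model. Let $v$ be continuous, with $0<v(x)<V(F_x^0)\le\infty$ for all $x$. Then, for every $\rho>0$,*
$$\lim_{L\to\infty}\liminf_{n\to\infty}\frac{\mathcal R_n(\rho,L)}{\sum_iw_i^2v(x_i)}\ge1 .$$
*Suppose in addition that $m\beta\ne s$, that $\ell\beta+\gamma\ne s$, and that A4 holds with $o(N^{1/2})$ in place of $O(N^{1/2})$. Then the bound holds for each fixed $L>\max(\|\theta^0\|_\beta,\|F^0\|_\gamma)$.*

Under A1–A6 the two theorems match. Thus $\mathcal R_n(\rho,L)/\sum_iw_i^2V(F^0_{x_i})$ tends to one when $n\to\infty$, then $L\to\infty$, then $\rho\to0$, whether the upper or the lower limit in $n$ is taken. We express this by saying that *the minimax variance is $V$*. We say that *the minimax variance is infinite* if $\lim_L\liminf_n\mathcal R_n(\rho,L)/N=\infty$ for every $\rho>0$.

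**Corollary 1.** *In Model M, assume A1–A5 and the parts of A6 concerning $\Theta_0$. Let $\Gamma=(\Gamma_1,\dots,\Gamma_{k_0})^{\mathrm T}$ be in general position, in the following sense:*

- *the functions $1$ and $\Gamma_a^{(j)}$, for $1\le a\le k_0$ and $0\le j\le m$, are linearly independent;*
- *for every $x$, any $\min(k_0,m)$ of the vectors $F_x^0\Gamma^{(j)}$, $1\le j\le m$, are linearly independent.*

*Then the minimax variance is $V<\infty$ if*
$$\beta+\gamma>s\quad\text{and}\quad\beta>\frac{s}{k_0+1},$$
*and it is infinite otherwise.*

For a density $f$, let $B_m(f)$ be the $(1,1)$ entry of the inverse of the matrix $(\int f^{(j)}f^{(r)}/f)_{1\le j,r\le m}$. This is the Bhattacharyya bound, and $B_1$ is the inverse Fisher information. Let $f_x$ and $\sigma^2(x)$ be the density and variance of $F^0_x$.

**Corollary 2.** *In Model S, assume A1–A5, and let the range of $\theta^0$ lie in the interior of $\Theta_0$.*

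*(i) If the estimator is given the true map $x\mapsto F_x$, the minimax variance is $B_m(f_x)$.*

*(ii) If $F$ is unknown and $\beta+\gamma>s$, the minimax variance is again $B_m(f_x)$.*

*(iii) If $F$ is unknown and $\beta+\gamma\le s$, the minimax variance is $\sigma^2(x)$ when this is finite and continuous, and $\sum_iw_iY_i$ attains it. The minimax variance is infinite when $\sigma^2\equiv\infty$.*

*Moreover, $B_m(f_x)<\sigma^2(x)$ unless $f_x$ is normal.*

**Remark 3.** Indicator constraints are not allowed in Model M. At a non-regular centre only the lower bound is proved. When $V=\infty$ we do not determine the slower rate.

## 3. Examples

**Example 1.** *Local polynomial fitting.* Let $d=1$ and $\beta\ge1$, so that $m=1$ and $\ell=0$. In Model M,
$$V=\{(FG')^{\mathrm T}(FGG^{\mathrm T})^{-1}FG'\}^{-1},$$
which is the factor in formula (2.5) of Zhang and Liu (2003). Under A1–A6 no estimator of $\tau$ improves on it. In Model S, $V$ is the inverse Fisher information for every $\gamma>0$. Applying the ordinary local polynomial smoother to the $Y_i^*$ attains this variance with asymptotically unchanged bias, also for derivatives and at the boundary.

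**Example 2.** *Polynomial restrictions.* Write $\mu_j$ for the moments of the error. Zhang and Liu analyse their data with $\mathcal G=\operatorname{span}(y,y^3)$. Here every law is regular and $\mathcal G_1=\operatorname{span}(y)$. Hence
$$V=\mu_2-\frac{(\mu_4-3\mu_2^2)^2}{\mu_6-6\mu_2\mu_4+9\mu_2^3}\qquad\text{if }\beta+\gamma>s\text{ and }3\beta>s,$$
and $V=\mu_2$ otherwise.

In contrast, $\mathcal G=\operatorname{span}(y,y^2-1)$ has $\mathcal G_\ell=\mathcal G$ for all $\ell$. Then $V=1-\mu_3^2/(\mu_4-1)$ if $2\beta>s$, and $V=1$ otherwise, whatever the value of $\gamma$.

**Example 3.** *Smoothed quantiles.* Let $\Gamma_a(y)=\tanh(y-t_a)-c_a$, with distinct $t_1,\dots,t_{k_0}$. The functions in Corollary 1 are linearly independent, because their complex poles differ in position or order. Monotonicity gives identifiability. Perturbing the density shows that the vectors $F\Gamma^{(j)}$ fill an open set, so their general position is generic. For a global average with $\beta+\gamma>d/2$, one equation needs $\beta>d/4$, two need $\beta>d/6$, and three need $\beta>d/8$.

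**Example 4.** *Cauchy errors.* In Model S with a Cauchy centre, the minimax variance of a global average is finite exactly when $\beta+\gamma>d/2$. With $F$ known it is finite for every $\beta>0$.

## 4. Technical conditions

**Condition A1.** *There is $\lambda_n=n^{o(1)}$ such that each axis-parallel subcube of $[0,1]^d$ of volume $u\ge\lambda_n/n$ contains between $nu/\lambda_n$ and $nu\lambda_n$ design points.*

**Condition A2.** *We have $\max_i|w_i|=O(1)$, $\|w\|_1=O(N)$ and $N\asymp n^{2s/d}$.*

Call $i$ *$\kappa$-isolated* if no other design point lies within distance $\kappa n^{-1/d}$ of $x_i$.

**Condition A3.** *We have $\lim_{\kappa\to0}\limsup_nN^{-1}\sum_{i\text{ not }\kappa\text{-isolated}}w_i^2=0$.*

**Condition A4.** *Let $\alpha=\max(\beta,\gamma)$ in Model M and $\alpha=\beta$ in Model S. For each $\zeta>0$ there are functions $g_n$ with*
$$\sup|g_n|=O(1),\qquad\|g_n\|_\alpha=O(N^{1/2}),\qquad\sum_i\{g_n(x_i)-w_i\}^2\le\zeta^2N\ \text{ for large }n.$$

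**Condition A5.** *The centre belongs to the model, and $\|\theta^0\|_\beta$, $\|F^0\|_\gamma$ and $\sup_xF_x^0Z^4$ are finite. The law $F_x^0$ has a density $f_x(y)>0$ that is jointly continuous, and is $m$ times continuously differentiable in $y$. For $1\le j\le m$, the map $x\mapsto f_x^{(j)}/f_x^{1/2}$ is continuous into $L^2(\mathbb R)$.*

**Condition A6.** *The function $V(F_x^0)$ is finite and continuous, and the range of $\theta^0$ lies in the interior of $\Theta_0$. In Model M, every $F_x^0$ is regular, and $F_x^0\Gamma(\cdot+u)\ne0$ for $0<|u|\le|\Theta_0|$.*

Conditions A1–A4 hold for regular grids in two standard cases. The first is $w_i=w(x_i)$ with $w$ continuous and nonzero. The second is that of local polynomial weights, multiplied by $nh^d$, with a continuous compactly supported kernel and a polynomially decreasing bandwidth $h\gtrsim n^{-1/(2\alpha+d)}$. In both cases $g_n$ is obtained by smoothing the weight function.

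The same is true almost surely for i.i.d. designs with a density bounded above and away from zero. Chernoff's bound gives A1. For A3, the expected proportion of non-isolated points is $O(\kappa^d)$, and the bounded differences inequality applies to the points in the window.

Some restriction like A4 is needed. In mean regression, Young, Shah and Samworth (2026) reduce the local variance by learning a sufficiently smooth error law from a wider window.

## Appendix: Proofs of theorems

In Lemmas A.1–A.4 we assume A1 and fix $k$. All bounds are uniform over $\mathcal P_k$ and over cells. We write $M_j(x)=M_j(F_x)$, and $\|\cdot\|$ for the supremum norm on the cell. Three facts will be used.

(a) $M_0=0$, and $M_j$ is constant for $1\le j\le\ell$, since $G^{(j)}$ has coordinates in $\operatorname{span}(1,\mathcal G)$.

(b) On a cell, $\theta$ is within $O(\delta)$, and each $M_j$ is within $O(\eta)$, of a polynomial of degree at most $q$.

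(c) For $j\le m$ with $j\notin J$, the vector $M_j(x)$ is a combination, with bounded coefficients, of the $M_r(x)$ with $r\in J$ and $2\le r<j$.

In Model S, (c) holds because $M_j=0$ for even $j$. In Model M, the indicated vectors are $r_j$ in number and uniformly independent, while the rank of $(M_2,\dots,M_j)$ cannot exceed $r_j$.

**Lemma A.1.** *For large $n$ the stocks exist. Outside an event of probability $O(n^C\exp(-R^{1/10}/2))$, every stock satisfies*
$$\tilde\theta=\theta(x)+O(\Delta),\qquad\tilde\nu_j=\nu_j(F_x)+O(\Delta)\tag{A.1}$$
*for all $x$ in its cell.*

**Proof.** Choose nodes in the open unit cube that are unisolvent for polynomials of degree $q'$. Surround them by disjoint cubes so small that the Lagrange polynomials are uniformly bounded for every choice of one point from each cube. By A1, the image of each such cube in a cell contains at least $R^{6/5}n^{-o(1)}$ design points. Averaging the interpolation operators of $R$ disjoint tuples gives a batch. There are enough points for any fixed number of disjoint batches and pilot samples.

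Each coordinate $g$ used in Step 0 has $|g|+|g'|=O(Z^2)$. Clipping therefore changes its mean by $O(R^{-1/4})$. By Hoeffding's inequality, a clipped average deviates from its mean by more than $\Delta$ with probability at most $2\exp(-R^{1/10}/2)$. A union bound and (2.2) give
$$\tilde g(t)=F_xg(\cdot+\theta(x)-t)+O(\Delta)$$
at all grid points $t$ and all $x$ in the cell, outside the stated event.

At the grid point nearest to $\theta(x)$ we have $|\tilde\Gamma|=O(\Delta)$. The same bound holds at $\tilde\theta$, so the last condition defining $\mathcal P_k$ gives the first part of (A.1). The second part follows because $\nu_j$ is Lipschitz in $(M,\Sigma)$ near the values allowed in $\mathcal P_k$. □

In Lemmas A.2 and A.3, expectations are conditional on a pilot satisfying (A.1). For a random polynomial we write $\bar p=\mathrm Ep$.

**Lemma A.2.** *Let $p_1,\dots,p_K$ and $Y_i$ be independent, and suppose that $u_l=\theta-\tilde\theta-\bar p_l$ satisfies $\|u_l\|=O(\Delta)$. Then*
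$$\mathrm E\hat G_i^{(r)}(p)=\sum_{a=0}^K\frac{b_a(u(x_i))}{a!}M_{r+a}(x_i)+O(\Delta^{K+1}).\tag{A.2}$$
*Every centring polynomial satisfies $\|\theta-\tilde\theta-\bar p\|=O(\delta)$.*

**Proof.** Put $t=\theta(x_i)-\tilde\theta=O(\Delta)$. Independence gives $\mathrm Eb_a(p)=b_a(\bar p)=O(\Delta^a)$. By Taylor's theorem,
$$\mathrm EG^{(r+a)}(Y_i-\tilde\theta)=\sum_{j=0}^{K-a}M_{r+a+j}(x_i)\frac{t^j}{j!}+O(\Delta^{K-a+1}).$$
Expanding the products in the definition of $b_j$ gives
$$b_j(t-\bar p_1,\dots,t-\bar p_K)=\sum_{a=0}^j\binom ja(-1)^at^{j-a}b_a(\bar p).$$
These two formulae prove (A.2).

Now consider one step of the centring recursion, with $U=\max_l\|u_l\|=O(\Delta)$. Since $M_0=0$ and $\tilde\nu_1^{\mathrm T}M_1=1+O(\Delta)$, formula (A.2) gives
$$\mathrm E\,\tilde\nu_1^{\mathrm T}\hat G_i^{(0)}(p)=b_1(u(x_i))+O(\Delta U+\Delta^{K+1}).$$
The operator $\Pi$ is bounded in the supremum norm, and $b_1(u)-\theta$ is a polynomial of degree at most $q$. The error at the next level is therefore
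$$b_1(u)-\Pi b_1(u)+O(\Delta U+\Delta^{K+1})=\theta-\Pi\theta+O(\Delta U+\Delta^{K+1}).$$
By (b) this is $O(\delta+\Delta U+\Delta^{K+1})$. The error at level zero is $O(\Delta)$. By (2.2), the error at level $K$ is $O(\delta+\Delta^{K+1})=O(\delta)$. □

**Lemma A.3.** *Put $e_r=\bar c^{\mathrm T}M_r-1\{r=1\}$. At the end of Step 2,*
$$\|\bar c-\tilde\nu_1\|=O(\Delta),\qquad\|e_r\|=O(\omega/\delta^r)\quad(1\le r\le m).$$

**Proof.** Let $z_r$ be the mean of the polynomial $\Pi[\,\cdot\,]$ in (2.3). The current $c$, the polynomials $p$ and the batch are independent. So, as long as $\bar c$ is bounded, Lemma A.2 gives
$$z_r=\Pi e_r+O\Big(\sum_{a=1}^{m-r}\delta^a\|e_{r+a}\|+\delta^{m+1-r}+\Delta^{K+1}\Big).\tag{A.3}$$
If $\bar c=\tilde\nu_1+O(\Delta)$, then $e_r=O(\Delta)$ for $r\in J$, and hence $z_r=O(\Delta)$. This proves the first claim by induction over the updates.

Before the $t$th update, $\bar c$ has degree at most $(t-1)q$. The batch has degree $tq$, so (a) and (b) give
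$$\Pi e_r=e_r+O(\eta\,1\{r>\ell\}).\tag{A.4}$$

Set $\omega_r=\omega/\delta^r$, which increases with $r$. We claim that, throughout the stage with index $j$,
$$\|e_r\|=O(\omega_{\max(r,j+1)})\qquad(1\le r\le m).\tag{A.5}$$
By (c), it suffices to check this for $r\in J$. It holds at the start of stage $m$, because $\omega_{m+1}\ge1$.

Assume (A.5) before an update in stage $j$, and let $r\in J$ with $r\le j$. Then
$$\delta^a\omega_{\max(r+a,j+1)}\le\omega_j\ \ (a\ge1),\qquad\delta^{m+1-r}\le\omega_j,\qquad\Delta^{K+1}\le\omega_j .$$
If $r>\ell$, we also have $\eta\le\omega_{\ell+1}\le\omega_j$. Thus (A.3) and (A.4) yield $z_r=e_r+O(\omega_j)$.

Let $E=\max\{\|e_r\|:r\in J,\ r\le j\}$. For $r,r'\in J$ we have $\tilde\nu_r^{\mathrm T}M_{r'}=1\{r=r'\}+O(\Delta)$. Consequently the update gives
$$E_{\rm new}=O(\Delta E+\omega_j).$$
For $r'\in J$ with $r'>j$, it changes $e_{r'}$ by $O(\Delta(E+\omega_j))=O(\omega_{j+1})$. So (A.5) is preserved.

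After $K$ updates, $E=O(\Delta^K+\omega_j)=O(\omega_j)$. This is (A.5) with $j-1$ in place of $j$. The number of updates is fixed, so all constants stay bounded. At the end of stage $1$ we obtain the second claim. □

**Lemma A.4.** *For fixed $k$, (2.4) holds uniformly over $\mathcal P_k$ and $w$.*

**Proof.** By the triangle inequality we may treat separately the indices served by first stocks and those served by second stocks. In either group, the responses are independent of the stocks that serve them. Given any values of the pilots, the $Y_i^*$ have second moments $O(n^C)$. The exceptional event of Lemma A.1 therefore contributes $o(\|w\|_2)$. We condition on pilots satisfying (A.1).

*Bias.* By (A.2), Lemma A.3 and $u_l=O(\delta)$,
$$\mathrm EY_i^*-\theta(x_i)=\sum_{a=1}^m\frac{b_a(u(x_i))}{a!}e_a(x_i)+O(\delta^{m+1}+\Delta^{K+1})=O(\omega).$$
The total bias is thus $o(n^{-s/d})\|w\|_1$.

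*Variance of the auxiliary polynomials.* Every polynomial in Steps 1 and 2 has bounded mean and variance $O(1/R)$ at each point of the cell. We show this by induction. A product of independent quantities with these two properties has them too. Each application of $\Pi$ is a sum of $O(R)$ terms, with weights $O(1/R)$, in which such products multiply functions of the batch responses. Its conditional variance given the earlier polynomials has mean $O(1/R)$. Its conditional mean has variance $O(1/R)$ by Minkowski's inequality.

*Main term.* Let $H_i$ be the conditional mean of $Y_i^*$ given the stock, and let $\pi_a=\mathrm EG^{(a)}(Y_i-\tilde\theta)$. With $p$ and $c$ evaluated at $x_i$,
$$Y_i^*-H_i=\sum_{a=0}^K\frac{(-1)^a}{a!}b_a(p)\,c^{\mathrm T}\{G^{(a)}(Y_i-\tilde\theta)-\pi_a\}.$$
In mean square, $c=\nu_1(F_{x_i})+O(\Delta)$ and $p_l=O(\Delta)$. Also $|G(Y_i-\tilde\theta)-G(\varepsilon_i)|\le C\Delta Z(\varepsilon_i)$. Hence the variables
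$$Y_i^*-H_i-\nu_1(F_{x_i})^{\mathrm T}G(\varepsilon_i)$$
have second moments $O(\Delta^2)$. Given the stocks, they are independent and centred. Their weighted sum therefore has $L^2$ norm $O(\Delta)\|w\|_2$.

*Remainder.* We have
$$H_i=\tilde\theta+b_1(p)+\sum_{a=0}^K\frac{(-1)^a}{a!}b_a(p)\,c^{\mathrm T}\pi_a .$$
This is affine in each of the independent arguments $c,p_1,\dots,p_K$, and its coefficients are bounded. At the means of these arguments, its gradient in $c$ is $O(\Delta)$, since $\pi_0=O(\Delta)$. Its derivative in $p_l$ is $K^{-1}(1-\bar c^{\mathrm T}\pi_1)+O(\Delta)=O(\Delta)$. Expanding about the means gives
$$\operatorname{var}H_i=O(\Delta^2/R+R^{-2})=O(R^{-7/5}).$$
Different cells are independent, and each contains at most $R^{6/5}n^{o(1)}$ points. The Cauchy–Schwarz inequality within cells gives
$$\operatorname{var}\sum_iw_iH_i\le R^{-1/5}n^{o(1)}\|w\|_2^2=o(\|w\|_2^2).\qquad\square$$

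Under A5, integration by parts gives
$$\int\psi^{(j)}f_x=(-1)^j\int\psi f_x^{(j)}\qquad(j\le m)\tag{A.6}$$
for $\psi\in\mathcal G\cap L^2(f_x)$ and for constant $\psi$. To justify it, multiply $\psi$ by a smooth cutoff and use $\int(f_x^{(j)})^2/f_x<\infty$.

**Lemma A.5.** *In Model S, assume A5 and write $f=f_x$. Then*
$$B_m(f)=\min\Big\{\int\psi^2f:\ \psi\in L^2(f),\ (-1)^j\int\psi f^{(j)}=1\{j=1\},\ 1\le j\le m\Big\}.\tag{A.7}$$
*The infimum over any dense linear subspace of the odd functions in $L^2(f)$ is the same. Consequently $V(F_x^0)=B_m(f)$ if $\ell=0$. If $\ell\ge1$, then $V(F_x^0)=\sigma^2(x)$.*

**Proof.** The functions $f^{(j)}/f$ are linearly independent, as one sees from Fourier transforms near zero. Hilbert space projection gives (A.7), with a minimiser in their span. The minimiser is odd, because $f^{(j)}$ has the parity of $j$.

On odd functions the constraints with even $j$ hold automatically. Those with odd $j$ define a continuous linear map onto a finite-dimensional space, and this map remains onto on a dense subspace. An approximation to the minimiser can therefore be corrected, at vanishing cost, to satisfy the constraints exactly. With (A.6) this gives the value of $V$ for $\ell=0$.

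For $\ell\ge1$, the derivative of $\psi\in\mathcal G_\ell$ is even and lies in $\operatorname{span}(1,\mathcal G)$. It is therefore constant, so $\mathcal G_\ell=\operatorname{span}(y)$. □

**Proof of Theorem 1.** By Lemma A.4, for each $k$ the supremum over $\mathcal P_k$ and $w$ of the ratio of the left side of (2.4) to $\|w\|_2+n^{-s/d}\|w\|_1$ tends to zero. Choose $k_n\to\infty$ so slowly that this supremum still tends to zero at $k=k_n$. The classes increase, so (i) follows.

For (ii), the case of Model S with $\ell\ge1$ is immediate, since the risk is at most $(1+\rho)\sum_iw_i^2\sigma^2(x_i)$. Consider the other cases.

For large $k$, the matrix $M(F_x^0)$ has full column rank for every $x$. In Model M this follows from regularity and $V<\infty$. In Model S it follows from the proof of Lemma A.5 and compactness.

The function $(x,u)\mapsto\int_0^1F_x^0\Gamma'(\cdot+tu)\,dt$ is continuous and nowhere zero for $|u|\le|\Theta_0|$. Passing from $F_x^0$ to a law allowed in $U(\rho,L)$ changes this function, and also $M$ and $\Sigma$, by $O(\rho)$. Hence, for all small $\rho$ and every $L$, the set $U(\rho,L)$ lies in some $\mathcal P_k$.

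The functions $V_k(F_x^0)$ are continuous in $x$. They decrease to $V(F_x^0)$, by (c) in Model M and by Lemma A.5 in Model S. By Dini's theorem the convergence is uniform. For a fixed large $k$, small $\rho$ and all large $n$,
$$F_{x_i}\psi_{ni}^2\le V_{k_n}(F_{x_i})\le V_k(F_{x_i})\le V_k(F_{x_i}^0)+C_k\rho ,$$
where $C_k$ does not depend on $L$.

The $\psi_{ni}(\varepsilon_i)$ are independent and centred. By A2, the right side of (2.4) is $o(N^{1/2})$. Finally, $V(F_x^0)\ge B_1(f_x)$ by (A.6), so it is bounded away from zero. Letting $n\to\infty$, then $\rho\to0$, then $k\to\infty$ proves (ii). □

We turn to the lower bound. Write $\|S\|_f^2=\int S^2/f$, and let
$$\mathcal T=\Big\{t\in C_c^\infty:\ \int t=0,\ \int tg=0\text{ for all }g\in\mathcal G\Big\}.$$
In Model S, these are the even $C_c^\infty$ functions with integral zero.

**Lemma A.6.** *Assume A5, write $f=f_x$, and let $0<v<V(F_x^0)$. There are numbers $a_1=1,a_2,\dots,a_m$ and functions $t_0,\dots,t_\ell\in\mathcal T$ such that*
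$$S=\sum_{j=1}^m(-1)^ja_jf^{(j)}+\sum_{j=0}^\ell(-1)^jt_j^{(j)}\tag{A.8}$$
*satisfies $\|S\|_f^2<1/v$. In Model S one may take $t_0=0$.*

**Proof.** Let $\mathcal N\subset L^2(f)$ be the closed span of the functions $f^{(j)}/f$, $2\le j\le m$, and $t^{(j)}/f$, $t\in\mathcal T$, $0\le j\le\ell$. Let $\chi$ be the projection of $-f'/f$ on $\mathcal N^\perp$. The infimum of $\|S\|_f^2$ equals $\int\chi^2f$, so there is nothing to prove if $\chi=0$.

Otherwise put $\psi=\chi/\int\chi^2f$. This function has mean zero under $f$, and it satisfies the constraints in (A.7). Its distributional derivatives of orders $0,\dots,\ell$ annihilate $\mathcal T$. It suffices to show that $\int\psi^2f\ge V(F_x^0)$.

In Model M, the space $\mathcal T$ is the common kernel of finitely many linear functionals. A distribution annihilating it therefore lies in $\operatorname{span}(1,\mathcal G)$. Since $\psi$ has mean zero, it belongs to $\mathcal G$, and hence to $\mathcal G_\ell$. By (A.6) it is admissible in (1.1).

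In Model S with $\ell=0$, apply Lemma A.5. If $\ell\ge1$, the even part of $\psi$ annihilates $\mathcal T$, so it is constant and therefore zero. Then $\psi'$ is an even distribution annihilating $\mathcal T$, so it is constant. Thus $\psi(y)=y$ by (A.6), and $\int\psi^2f=\sigma^2(x)$.

Finally, in Model S the odd part of $S$ has the form (A.8) with $t_0=0$, and its norm is no larger. □

**Proof of Theorem 2.** By uniform approximation from below we may assume that $v$ is smooth. For fixed $a_j$ and $t_j$, the norm of (A.8) is continuous in $x$, by A5. It is also convex in $(a_j,t_j)$. Lemma A.6 and a finite smooth partition of unity therefore give $a_{j,x}$ and $t_{j,x}$ such that
$$\|S_x\|^2_{f_x}\le1/v(x)\quad\text{for all }x.$$
They depend smoothly on $x$, and the $t_{j,x}$ lie in a finite-dimensional subspace of $\mathcal T$. Below, constants $C$ depend on these choices but not on $\zeta$ or $A$.

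Fix $\zeta\in(0,1/2)$ and $A>0$. Take $g_n$ from A4, and put
$$e(x)=N^{-1/2}v(x)g_n(x),\qquad e_i=e(x_i),\qquad\bar v=N^{-1}\sum_iw_i^2v(x_i).$$
Give $\lambda$ the prior density $A^{-1}\cos^2(\pi\lambda/2A)$ on $[-A,A]$.

We use the van Trees inequality (Gill and Levit 1995). Suppose that the density of the data is absolutely continuous in $\lambda$, with centred score and Fisher information at most $\mathcal I$. Then every estimator of $\lambda$ has Bayes squared error at least $(\mathcal I+\pi^2/A^2)^{-1}$.

*Case 1: $\beta>s$.* Here $m=1$ and $\ell=0$. Let $\theta=\theta^0+\lambda e$, and let $F_x$ have density $f_x+\lambda e(x)t_{0,x}$. By A4, these pairs lie in $U(\rho,L)$ for some $L$ and all large $n$. Suppressing $x_i$, the information in $Y_i$ is
$$e_i^2\int\frac{(S-\lambda e_it_0')^2}{f+\lambda e_it_0}\le\frac{e_i^2}{v(x_i)}\,(1+o(1)).$$
Also $\tau=\tau^0+\lambda D$, where $\tau^0=\sum_iw_i\theta^0(x_i)$ and $D=\sum_iw_ie_i$.

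*Case 2: $\beta\le s$.* By A3, choose $\kappa$ such that the non-isolated indices contribute at most $\zeta^2N$ to $\sum_iw_i^2$ for large $n$. Let $I$ be the set of $\kappa$-isolated indices, and put $r=\kappa n^{-1/d}$.

Choose a smooth $\varphi$ supported in the open ball of radius $1/2$, with $0\le\varphi\le1$ and $\varphi(0)=1$. The bumps $\varphi_i(x)=\varphi((x-x_i)/r)$, $i\in I$, have disjoint supports. Each contains only one design point.

In this proof set $\delta=Hr^\beta$ and $\eta=Hr^\gamma$, with $H$ to be chosen. For $|u_i|\le\delta$ and $\xi_i\in\{-1,1\}^\ell$, define
$$\theta=\theta^0+\sum_{i\in I}u_i\varphi_i,\qquad\frac{dF_x}{dy}=f_x+\lambda e(x)t_{0,x}+\eta\sum_{i\in I}\varphi_i(x)\sum_{j=1}^\ell\xi_{ij}\,t_{j,x_i}.\tag{A.9}$$
These laws belong to the model for large $n$, because $t_{j,x}\in\mathcal T$. Their likelihood ratios to the centre tend uniformly to one. The two bump sums have Hölder norms $O(H)$, since the supports are disjoint. The term containing $t_0$ is controlled by A4 in Model M and is absent in Model S. Thus (A.9) lies in $U(\rho,L)$ for some $L$ and all large $n$.

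Let $\mu$ be a fixed symmetric density in $C_c^\infty(-1,1)$, rescaled to $[-\delta,\delta]$. Let $\mu_0$ be the uniform density on that interval. Given $\lambda$, draw the pairs $(u_i,\xi_i)$ independently, with density
$$2^{-\ell}\Big[(1-\zeta)\mu+\zeta\mu_0+\lambda e_i\sum_{j=1}^m(-1)^ja_{j,x_i}\mu^{(j)}+\frac{\lambda e_i}{\eta}\sum_{j=1}^\ell(-1)^j\xi_{ij}\mu^{(j)}\Big](u_i).\tag{A.10}$$

We check that this is a probability density. It integrates to one, and $|\mu^{(j)}|\le C\delta^{-j}\mu_0$. Since $m\beta\le s$, the quantity $N^{1/2}\delta^m$ can be made arbitrarily large by the choice of $H$. If $\ell\ge1$, then $\ell\beta+\gamma\le s$, and the same holds for $N^{1/2}\delta^\ell\eta$. We choose $H$ so that the last two terms in the bracket are together at most $\zeta\mu_0/2$ in absolute value.

Under (A.10), $\mathrm E(u_i\mid\lambda)=\lambda e_i$. Therefore
$$\tau=\tau^0+\lambda D+W,\qquad D=\sum_{i\in I}w_ie_i,\qquad\mathrm EW^2\le\delta^2N=o(N).$$

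Given $\lambda$, the observations are independent. Fix $i\in I$, suppress $x_i$, and put $f_\lambda=f+\lambda e_it_0$. Averaging over $(u_i,\xi_i)$ shows that $Y_i-\theta^0(x_i)$ has density
$$p_\lambda=f_\lambda*\{(1-\zeta)\mu+\zeta\mu_0\}+\lambda e_i\Big\{\sum_{j=1}^m(-1)^ja_jf_\lambda^{(j)}+\sum_{j=1}^\ell(-1)^jt_j^{(j)}\Big\}*\mu .$$
It follows that
$$\partial_\lambda p_\lambda=e_i\Big[\Big\{S-\zeta t_0+2\lambda e_i\sum_{j=1}^m(-1)^ja_jt_0^{(j)}\Big\}*\mu+\zeta\,t_0*\mu_0\Big].$$
By the choice of $H$ and the uniform convergence of the likelihood ratios,
$$p_\lambda\ge(1-o(1))\{(1-\zeta)f*\mu+\tfrac12\zeta\,f*\mu_0\}.$$

We now use two forms of the Cauchy–Schwarz inequality:
$$\frac{(a+a')^2}{b+b'}\le\frac{a^2}{b}+\frac{a'^2}{b'},\qquad\int\frac{(g*\mu)^2}{f*\mu}\le\|g\|_f^2 .$$
The second also holds with $\mu_0$ in place of $\mu$. They bound the information in $Y_i$ by
$$e_i^2\Big\{\frac{\|S-\zeta t_0\|_f^2}{1-\zeta}+2\zeta\|t_0\|_f^2+o(1)\Big\}\le\frac{e_i^2}{v(x_i)}\,(1+C\zeta+o(1)).$$
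For $i\notin I$ the density is $f+\lambda e_it_0$, and the information is at most $Ce_i^2$.

*Conclusion.* In both cases, A4 and the choice of $\kappa$ give
$$\mathcal I\le\bar v+C\zeta+o(1),\qquad N^{-1/2}D\ge\bar v-C\zeta .$$
The number $\bar v$ is bounded above and away from zero, so $D>0$ for small $\zeta$. For an estimator $T$, apply the van Trees inequality to $(T-\tau^0)/D$. Minkowski's inequality then gives
$$\Big(\frac{\mathcal R_n(\rho,L)}N\Big)^{1/2}\ge\frac{\bar v-C\zeta}{(\bar v+C\zeta+\pi^2/A^2)^{1/2}}-o(1).$$
The risk increases with $L$. Letting $\zeta\to0$ and $A\to\infty$ proves the first assertion.

Under the additional assumptions, $N^{1/2}\delta^m\to\infty$ in Case 2 for every $H>0$. So does $N^{1/2}\delta^\ell\eta$ when $\ell\ge1$. We may therefore take $H$ arbitrarily small, while the perturbations containing $e$ have vanishing Hölder norms. This proves the second assertion. □

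**Proof of Corollary 1.** Linear independence of the functions gives $\mathcal G_1=\{0\}$. Hence $V=\infty$ if $\beta+\gamma\le s$.

Now let $\beta+\gamma>s$, so that $\ell=0$. If $m>k_0$, the vectors $M_2,\dots,M_m$ span $\mathbb R^{k_0}$. The constraints in (1.1) are then inconsistent, and again $V=\infty$. In both situations, apply Theorem 2 with arbitrarily large constant $v$.

If $m\le k_0$, the vectors $M_1,\dots,M_m$ are independent, so every $F_x^0$ is regular. The matrix $F_x^0(GG^{\mathrm T})$ is positive definite because $f_x>0$. Hence $V(F_x^0)$ is finite and continuous, and both theorems apply. Finally, $m\le k_0$ is equivalent to $(k_0+1)\beta>s$. □

**Proof of Corollary 2.** The function $B_m(f_x)$ is continuous by A5. Parts (ii) and (iii) follow from the two theorems and Lemma A.5.

For the lower bound in (i), repeat the proof of Theorem 2 with $\ell=0$ and $t_0=0$. The law then remains equal to $F^0$, so knowing it is of no help.

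For the upper bound in (i), use the construction for $\ell=0$ with $\omega=\delta^{m+1}$, but replace Step 2 by $c(x_i)=\nu_1(F_{x_i})$. Then $e_j(x_i)=0$ for all $j\le m$, so Lemma A.3 is not needed. Lemma A.4 and the proof of Theorem 1 apply unchanged.

It remains to compare $B_m$ with $\sigma^2$, and we may assume $\sigma^2<\infty$. The function $y$ is admissible in (A.7). Equality $B_m=\sigma^2$ would make it the minimiser, so $yf$ would be a linear combination of $f',\dots,f^{(m)}$. The characteristic function $\phi$ of $f$ would then satisfy $\phi'=P\phi$ for a polynomial $P$. A characteristic function that is the exponential of a polynomial is normal or degenerate (Marcinkiewicz 1939). Since $f$ is a density, it is normal. □
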